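\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Almost Everywhere Convergence of the\\ Generalized Multivariable Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The generalized Newton method of Burachik, Caldwell and Kaya takes full Newton
steps after a fixed change of variables $s$. Its quadratic convergence is known
for initial guesses near a solution. We prove that, in two or more variables,
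$s$ can be chosen so that the method converges quadratically from an open set of
full measure in $\dR^n$. This holds for every solvable real analytic system with
finitely many solutions, all nonsingular, and for a large class of smooth systems.
The Jacobian may be singular elsewhere, and no growth or monotonicity condition is
needed. The function $s$ can be taken uniformly close to any given diffeomorphism
and equal to it near the solutions. Outside a set of initial guesses of arbitrarily
small probability, a prescribed solution is reached to a prescribed accuracy in
one step. The result is an existence theorem, proved by convex integration.
Examples show that it fails in one variable and that $s$ must depend on the system.
\end{abstract}

\section{Introduction}

The speed of Newton's method for the problem
\begin{equation}\label{prob}
f(x)=0,\qquad x\in\dR^n,
\end{equation}
where $f:\dR^n\to\dR^n$, is of use only if the initial guess lies in the
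convergence region of a solution. Classical theory guarantees that this region
contains a ball around each nonsingular solution; see \cite{DS,OR}. It can omit an
open set even for the cubic $x^3-2x+2$, whose Newton iteration has an attracting
cycle \cite{Smale}.

With the aim of enlarging the region, Burachik, Kaya and Sabach \cite{BKS} (for
$n=1$) and Burachik, Caldwell and Kaya \cite{BCK} (for all $n$) studied the
\emph{generalized Newton method}
\begin{equation}\label{GN}
x^{k+1}=s^{-1}\Bigl(s(x^k)-J_s(x^k)[J_f(x^k)]^{-1}f(x^k)\Bigr),
\end{equation}
in which $J$ denotes the Jacobian and $s$ is an invertible \emph{generalizing
function}. The main theorem of \cite{BCK} (Theorem~2 in Section~3 there) gives
quadratic convergence from a neighbourhood of a nonsingular solution. The
enlargement of the region is supported there by experiments, while the choice of
$s$ for general systems and global convergence are left as open problems.

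Changes of variables in Newton's method also appear as right nonlinear
preconditioning \cite{BKST} and in the framework of Manton \cite{Manton}, whose
convergence theorems are local. The nonlocal results we know for transformed
systems rely on special structure. Brenner \cite{Brenner} treats diagonal
nonlinearities coupled by an M-matrix, and De Diego et al.\ \cite{DGSW} treat the
discrete $p$-Laplace equation with a line search.

Convergence from almost every, or from a generic, initial guess has a separate
history. Barna \cite{Barna} proved it for Newton's method and polynomials with
only real, simple zeros, and De Leo \cite{DeLeo} has conjectured analogues in the
plane. McMullen \cite{McMullen} showed that no purely iterative rational algorithm
in one complex variable is generally convergent for polynomials of degree at least
four. Positive results have been obtained by leaving the Newton iteration. They
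use varying steps and conditions on the global behaviour of $f$ \cite{HS}, complex
conjugation for complex polynomial systems \cite{SS}, or random or modified steps
for one complex polynomial \cite{Sumi,Kalantari}.

Here we keep the iteration \eqref{GN} as it is and determine how large its
convergence region can be. Suppose that $n\ge2$ and that $f$ is real analytic,
with a finite nonempty set of zeros, all nonsingular. We show in
Theorem~\ref{thm:main} that \emph{there is a smooth diffeomorphism $s$ of $\dR^n$
for which \eqref{GN} is well defined and converges quadratically to a solution
from almost every $x^0\in\dR^n$.} The iteration near the solutions can be made to
coincide with that of any given smooth generalizing function, so the asymptotic
error constants studied in \cite{BCK} are retained. If $f$ is itself a
diffeomorphism, the choice $s=f$ gives convergence in one step. The theorem covers
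the situations in which no such choice exists: several solutions, hypersurfaces of
singular Jacobians, and positive local minima of $\|f\|$. We are not aware of an
earlier result of this kind. Our construction uses the zeros of $f$, so it
establishes what the family \eqref{GN} can achieve and is not a numerical recipe
for $s$.

The proof has two stages. First we make the Newton steps so long that almost every
sequence either converges or escapes to infinity. Then we redirect the escaping
sequences to the solutions, in a way that creates no new recurrent behaviour.
Both stages use rapid oscillations. This technique is due to Nash \cite{Nash},
Kuiper \cite{Kuiper} and Gromov \cite{Gromov}, and we adapt it so that $s$ remains
invertible. Prescribing the Newton map on a set of nearly full measure is also a
device of Dud\'ak and Steele \cite{DudakSteele}, who perturb $f$ itself in one
variable.

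Section~\ref{sec:prel} contains the notation and assumptions.
Section~\ref{sec:mod} develops the tools for modifying $s$, and
Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:ex} gives
examples and shows in which respects the theorem is sharp. We close with a
discussion.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B(x,r)$
and $B[x,r]$ for open and closed balls, $|X|$ for Lebesgue measure and
${\cal H}^n$ for $n$-dimensional Hausdorff measure. A set is \emph{null} if its
Lebesgue measure is zero. \emph{Smooth} means ${\cal C}^\infty$, and a
\emph{diffeomorphism} is a smooth bijection of $\dR^n$ with smooth inverse. Put
\[
Z:=f^{-1}(0),\quad \Delta:=\det J_f,\quad K:=\Delta^{-1}(0),\quad
d(x):=-[J_f(x)]^{-1}f(x)\ \ (x\notin K).
\]

\begin{definition}
For a diffeomorphism $s$, let
\[
G_s:=s+J_s\,d,\qquad g_s:=s^{-1}\circ G_s,\qquad N_s:=G_s\circ s^{-1}.
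\]
Thus \eqref{GN} reads $x^{k+1}=g_s(x^k)$, or $y^{k+1}=N_s(y^k)$ with $y^k=s(x^k)$.
The map $N_s$, defined outside $s(K)$, is the classical Newton map of
$f\circ s^{-1}$. An \emph{orbit} of $N_s$ is a sequence of iterates; it stops if it
meets $s(K)$. The \emph{quadratic convergence region} ${\cal Q}(s)$ is the set of
$x^0$ for which all $x^k$ are defined and converge to some $x^*\in Z$, with
$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.
\end{definition}

\begin{remark}\label{rem:local}
Let $f$ be smooth and $x^*\in Z\setminus K$. Then $d(x^*)=0$ and $J_d(x^*)=-I$, so
the Jacobian of $G_s$ vanishes at $x^*$. Hence
$\|g_s(x)-x^*\|=O(\|x-x^*\|^2)$. This is the smooth case of the local theorem of
\cite{BCK}.
\end{remark}

\begin{definition}
Let $U$ be open and $\eta>0$. An \emph{$\eta$-modification of $s$ in $U$} is a
diffeomorphism $\tilde s$ that equals $s$ outside a compact subset of $U$ and
satisfies $\sup\|\tilde s-s\|<\eta$. For a smooth real function $t$, we write
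$\nabla_s t:=J_s^{-T}\nabla t$, so that $(\nabla_s t)^TJ_s=\nabla t^T$.
\end{definition}

If two diffeomorphisms $s$ and $\tilde s$ agree, with all derivatives, outside
$U$, then $\tilde s(U)=s(U)$, and $N_{\tilde s}$ and $N_s$ agree, with all
derivatives, outside $s(U)$. We also need three standard facts.

\begin{fact}[Hadamard; see \cite{OR}]\label{fact:had}
A smooth map $s:\dR^n\to\dR^n$ with nowhere singular Jacobian, and with
$\|s(x)\|\to\infty$ as $\|x\|\to\infty$, is a diffeomorphism. The second condition
holds if $s$ differs from a diffeomorphism by a bounded map.
\end{fact}

\begin{fact}[see \cite{Loj,BM}]\label{fact:semi}
If $X$ is a semianalytic set of dimension $n$, then $\cl(X)\setminus X$ is a
countable union of submanifolds of dimension less than $n$.
\end{fact}

\begin{fact}[see {\cite[2.10.25]{Federer}}]\label{fact:coarea}
If $\Phi:\dR^{2n}\to\dR^n$ is locally Lipschitz and $X\subset\dR^{2n}$ is null, then
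${\cal H}^n(X\cap\Phi^{-1}(b))=0$ for almost every $b\in\dR^n$.
\end{fact}

\subsection{Main Assumptions}

The following assumptions are in force in Sections~\ref{sec:mod}
and~\ref{sec:conv}.
\begin{itemize}
\item[$(A_0)$] $n\ge2$ and $f:\dR^n\to\dR^n$ is smooth.
\item[$(A_1)$] $Z=\{x_1^*,\dots,x_m^*\}$ with $m\ge1$, and $Z\cap K=\emptyset$.
\item[$(A_2)$] $\Delta$ has no zero of infinite order.
\item[$(A_3)$] The set
${\cal F}:=\cl(\operatorname{graph}d)\cap(K\times\dR^n)$ satisfies
${\cal H}^n({\cal F})=0$.
\end{itemize}
The last two are automatic for analytic systems and generic for smooth ones.

\begin{lemma}\label{lem:assump}
Assumptions $(A_2)$ and $(A_3)$ hold if $K=\emptyset$, and also if $f$ is real
analytic and satisfies $(A_1)$. For an arbitrary smooth $f$, they hold for the map
$x\mapsto f(x)-Ax-b$, for almost every matrix $A$ and, given $A$, almost every $b$.
\end{lemma}

\begin{proof}
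The first case is trivial. In the second, $\Delta$ is analytic and not identically
zero, which gives $(A_2)$. The graph of $d$ is the $n$-dimensional semianalytic
set $X=\{(x,z):f(x)+J_f(x)z=0,\ \Delta(x)\ne0\}$, and ${\cal F}=\cl(X)\setminus X$.
So Fact~\ref{fact:semi} gives $(A_3)$.

In the third case, by parametric transversality, for almost every $A$ the map
$x\mapsto J_f(x)-A$ is transversal to each manifold of matrices of fixed corank.
Near a point of corank $l\ge1$, its determinant is a nonvanishing factor times the
determinant of an $l\times l$ Schur complement. Transversality says that the
entries of this complement are part of a local coordinate system. The determinant
therefore vanishes to order exactly $l$. This gives $(A_2)$, and the singular set
$K_A$ is null by Remark~\ref{rem:strata} below. Now apply Fact~\ref{fact:coarea}
to $X=K_A\times\dR^n$ and $\Phi(x,z)=f(x)-Ax+(J_f(x)-A)z$, noting that
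${\cal F}\subset X\cap\Phi^{-1}(b)$.
\end{proof}

\begin{remark}\label{rem:strata}
Let $K_l$ be the closed set on which all derivatives of $\Delta$ of order less
than $l$ vanish. Then $\dR^n=K_0\supset K_1=K\supset K_2\supset\cdots$, and $(A_2)$
says that $\bigcap_lK_l=\emptyset$. If $l\ge1$ and $x_0\in K_l\setminus K_{l+1}$,
some derivative of $\Delta$ of order $l-1$ has nonzero gradient at $x_0$. Its zero
set is, near $x_0$, a hypersurface containing $K_l$. In particular, $K$ is null.
\end{remark}

\section{Modifications of the Generalizing Function}\label{sec:mod}

The step $J_sd$ depends on the derivative of $s$, and so it can be changed greatly
by a uniformly small change of $s$. The next lemma is the basic step of convex
integration, with a condition that preserves invertibility.

\begin{lemma}\label{lem:osc}
Let $s$ be a diffeomorphism, $U$ an open set, $t:U\to\dR$ smooth and
$\xi:=\nabla_st$. Let $P:U\times\dR\to\dR^n$ be smooth, $1$-periodic in its second
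argument $\tau$, and zero for $x$ outside a compact subset of $U$. Assume that
$1+\xi^T\partial_\tau P>0$. Then, given $\eta>0$, for all small $h>0$ the map
$\tilde s(x):=s(x)+hP(x,t(x)/h)$, extended by $s$, is an $\eta$-modification of $s$
in $U$. Moreover,
\begin{equation}\label{eq:osc}
J_{\tilde s}=(I+\partial_\tau P\,\xi^T)J_s+h\,\partial_xP,
\end{equation}
where the derivatives of $P$ are evaluated at $(x,t(x)/h)$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:osc} is the chain rule. Since
$\det(I+\partial_\tau P\,\xi^T)=1+\xi^T\partial_\tau P$, the first term on its right
ranges over a compact set of invertible matrices as $x$ ranges over the compact
set in the statement. So $J_{\tilde s}$ is nowhere singular for small $h$, and
Fact~\ref{fact:had} applies.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $s,U,t,\xi$ be as in Lemma~\ref{lem:osc}. Let $v,w:U\to\dR^n$ be smooth, with
$\xi^Tv=1$, $\xi^Tw=0$ and $w\ne0$ everywhere. Let $C\subset U$ be compact and
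$M,\eta>0$. There is an $\eta$-modification $\tilde s$ of $s$ in $U$ such that, on
$U$,
\[
J_{\tilde s}=\bigl(I+(u-v)\xi^T+{\cal E}\bigr)J_s,\qquad\|{\cal E}\|\le\eta,
\]
where $u\in\operatorname{span}\{v,w\}$, $\|u\|\ge\|v\|$ on $U$, and $\|u\|\ge M$
on $C$.
\end{lemma}

\begin{proof}
Take a smooth $\chi:U\to[0,1]$ with compact support and $\chi=1$ on $C$. For a
constant $A>0$, consider the curves
\[
c_x(\theta):=\theta\,v(x)+A\chi(x)\sin(2\pi\theta)\,w(x).
\]
They are regular because $\xi^Tc_x'=1$. The length $\ell(x)$ of $c_x$ on $[0,1]$ is
at least $\|v\|$. On $C$ it is at least $\|c_x(1/4)\|\ge A\|w\|-\|v\|/4$, which
exceeds $M$ if $A$ is large. Define the smooth function $\theta(x,\tau)$ by
$\int_0^{\theta(x,\tau)}\|c_x'\|=\tau\ell(x)$, and put
\[
P(x,\tau):=c_x(\theta(x,\tau))-\tau v(x).
\]
Since $\theta(x,\tau+1)=\theta(x,\tau)+1$, the map $P$ is periodic. It vanishes
where $\chi=0$. The vector $u:=v+\partial_\tau P=(\partial_\tau\theta)\,c_x'$ has
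norm $\ell(x)$, and $1+\xi^T\partial_\tau P=\partial_\tau\theta>0$.
Lemma~\ref{lem:osc} gives the result, with ${\cal E}=h\,(\partial_xP)J_s^{-1}$.
\end{proof}

We want to make $J_sd$ long everywhere. The direction of $d$ need not have a limit
at a point of $K$, so at such points we stretch all directions.

\begin{definition}
The \emph{stretching factor} of $s$ at $x\notin Z$ is
\[
\kappa_s(x):=\frac{\|J_s(x)d(x)\|}{\|d(x)\|}\ \text{ if }x\notin K,\qquad
\kappa_s(x):=\min_{\|z\|=1}\|J_s(x)z\|\ \text{ if }x\in K.
\]
\end{definition}

The second expression is continuous and never exceeds the first, and $K$ is
closed. Hence $\kappa_s$ is lower semicontinuous on $\dR^n\setminus Z$.

\begin{lemma}\label{lem:stretch}
Let $l\ge0$ and $x_0\in K_l\setminus(K_{l+1}\cup Z)$. Every sufficiently small open
ball $U$ centred at $x_0$ has the following property. For every diffeomorphism
$s$, compact set $C\subset U\cap K_l$, $M>0$ and $\eta\in(0,1)$, there is an
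$\eta$-modification $\tilde s$ of $s$ in $U$ with
\[
\kappa_{\tilde s}\ge(1-\eta)\kappa_s\ \text{ on }K_l\setminus Z,\qquad
\kappa_{\tilde s}\ge M\ \text{ on }C.
\]
\end{lemma}

\begin{proof}
Suppose first that $l=0$. Put $t(x):=d(x_0)^Tx$, and let $U$ be disjoint from
$K\cup Z$ and so small that $b:=\nabla t^Td>0$ on $U$. Since $n\ge2$, there is a
vector $z\ne0$ orthogonal to $d(x_0)$. Apply Lemma~\ref{lem:corr} with $v=J_sd/b$,
$w=J_sz$ and a large constant $M'$. Then $J_{\tilde s}d=b(u+{\cal E}v)$, and so
$\kappa_{\tilde s}\ge(1-\eta)b\|u\|/\|d\|$ on $U$. Both inequalities follow.

Now let $l\ge1$. By Remark~\ref{rem:strata}, on a small ball $U$ there are smooth
functions $t_1,\dots,t_n$ with linearly independent gradients such that
$U\cap K_l\subset\Sigma:=\{x\in U:t_n(x)=0\}$. Choose $\Lambda_0\ge1$ with
$\Lambda_0\kappa_s\ge M$ on $C$. It suffices to obtain
\begin{equation}\label{eq:goal}
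\|J_{\tilde s}z\|\ge(1-\eta)\|J_sz\|\ \text{ on }\Sigma,\qquad
\|J_{\tilde s}z\|\ge\Lambda_0\|J_sz\|\ \text{ on }C,
\end{equation}
for all $z\in\dR^n$.

\emph{Tangent vectors.} Let $\sigma$ be any diffeomorphism and $i<n$. Put
\[
a:=\nabla_\sigma t_n,\qquad
t:=t_i-\frac{a^T\nabla_\sigma t_i}{\|a\|^2}\,t_n,\qquad \xi:=\nabla_\sigma t.
\]
On $\Sigma$, the vector $\xi$ is nonzero and orthogonal to $a$. So $\xi$ and $a$
are independent on an open set $U'$ with $\Sigma\subset U'\subset U$. Apply
Lemma~\ref{lem:corr} to $\sigma$ in $U'$, with $v=\xi/\|\xi\|^2$,
$w=a-(\xi^Ta)v$ and constants $M',\eta'$, and call the result $\tilde\sigma$. If
$z$ is tangent to $\Sigma$, then $J_\sigma z$ is orthogonal to $a=w$. Hence
$J_\sigma z=z_0+bv$, with $z_0$ orthogonal to $v$ and $w$, and
$b=\nabla t^Tz=\nabla t_i^Tz$. Therefore
\[
J_{\tilde\sigma}z=z_0+bu+{\cal E}J_\sigma z,\qquad
\|z_0+bu\|^2=\|z_0\|^2+b^2\|u\|^2\ge\|J_\sigma z\|^2.
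\]
Thus $\|J_{\tilde\sigma}z\|$ is at least $(1-\eta')\|J_\sigma z\|$ on $\Sigma$, and
at least $(1-\eta')M'|\nabla t_i^Tz|$ on $C$.

Starting from $s$, do this for $i=1,\dots,n-1$ in turn. The expression
$\max_{i<n}|\nabla t_i^Tz|$ is a norm on each tangent space, and it is uniformly
equivalent to $\|J_sz\|$ over $C$. So, for small $\eta'$ and large $M'$, we obtain
an $(\eta/2)$-modification $s'$ of $s$ in $U$ that satisfies \eqref{eq:goal} for
all tangent vectors $z$.

\emph{The remaining direction.} Put $a:=\nabla_st_n$, $a':=\nabla_{s'}t_n$ and
$q:=J_s^{-1}a/\|a\|$, so that $\nabla t_n^Tq=\|a\|$. Take a smooth $\Lambda\ge1$
that equals $\Lambda_0$ on $C$ and $1$ outside a compact subset of $U$. The field
\[
W:=\frac1{\|a\|}\Bigl(\Lambda\frac{a'}{\|a'\|}-J_{s'}q\Bigr)
\]
has compact support in $U$, and $1+a'^TW=\Lambda\|a'\|/\|a\|>0$. Choose $c>0$ with
$c\sup|a'^TW|<1$, and a smooth $1$-periodic function $\phi$ with $\phi(0)=0$,
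$\phi'(0)=1$ and $-c\le\phi'\le1$. Then $1+\phi'\,a'^TW>0$. Lemma~\ref{lem:osc},
with $t=t_n$ and $P=\phi(\tau)W(x)$, gives an $(\eta/2)$-modification $\tilde s$ of
$s'$ such that $J_{\tilde s}=J_{s'}+W\nabla t_n^T$ on $\Sigma$.

At a point of $\Sigma$, write $z=z_1+bq$ with $z_1$ tangent. Then
$J_{\tilde s}z=J_{s'}z_1+b\Lambda a'/\|a'\|$. Since $J_sz_1\perp a$ and
$J_{s'}z_1\perp a'$,
\[
\|J_sz\|^2=\|J_sz_1\|^2+b^2,\qquad
\|J_{\tilde s}z\|^2=\|J_{s'}z_1\|^2+\Lambda^2b^2.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:stretch}
Let $L$ be a positive continuous function on $\dR^n\setminus Z$, let
$C\subset\dR^n\setminus Z$ be compact and let $\Omega$ be open. Suppose that
$\kappa_s>L$ on $C\setminus\Omega$. Then, for every $\eta>0$, there is an
$\eta$-modification $\tilde s$ of $s$ in $\Omega$ with $\kappa_{\tilde s}>L$ on $C$.
\end{proposition}

\begin{proof}
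We obtain the inequality on $C\cap K_l$ by descending induction on $l$. For large
$l$ this set is empty, by $(A_2)$ and compactness. Modifications in $\Omega$
preserve the inequality on $C\setminus\Omega$.

Suppose that the current diffeomorphism $\sigma$ satisfies $\kappa_\sigma>L$ on
$C\cap K_{l+1}$. The set $\{x\in C\cap K_l:\kappa_\sigma(x)\le L(x)\}$ is a compact
subset of $\Omega\setminus K_{l+1}$. Cover it by finitely many open balls $U_i'$
whose concentric doubles $U_i$ lie in $\Omega$ and are as in
Lemma~\ref{lem:stretch}. By lower semicontinuity, there is $c>1$ with
$\kappa_\sigma\ge cL$ on the compact set $(C\cap K_l)\setminus\bigcup_iU_i'$. Apply
Lemma~\ref{lem:stretch} in each $U_i$ in turn, with the compact set
$C\cap K_l\cap\cl(U_i')$ and $M=c\max_CL$. Choose the tolerances $\eta_i$ so that
$\prod_i(1-\eta_i)>1/c$. The resulting stretching factor exceeds $L$ on
$C\cap K_l$. The induction uses finitely many modifications, and their tolerances
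can be chosen with sum less than $\eta$.
\end{proof}

The last tool will ensure that preimages of null sets are null.

\begin{lemma}\label{lem:generic}
Let $s$ be a diffeomorphism, $\Omega$ an open set disjoint from $Z$, and
$\eta:\Omega\to(0,1]$ continuous. There is a diffeomorphism $\tilde s$ that agrees
with $s$, with all derivatives, outside $\Omega$, such that
$\|\tilde s-s\|+\|J_{\tilde s}-J_s\|\le\eta$ on $\Omega$ and the Jacobian of
$N_{\tilde s}$ is nonsingular almost everywhere in $s(\Omega)$.
\end{lemma}

\begin{proof}
We may assume that $\eta\|J_s^{-1}\|<1$. Let $p_\theta:\dR^n\to\dR^n$ be the
polynomial map of degree at most two with coefficient vector $\theta$. Summing
countably many bump functions with small coefficients, we get a smooth $\chi$ that
is positive on $\Omega$, vanishes with all derivatives outside $\Omega$, and
satisfies $\|\chi p_\theta\|+\|J_{\chi p_\theta}\|\le\eta$ on $\Omega$ whenever
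$\|\theta\|\le1$. For these $\theta$, the map $s_\theta:=s+\chi p_\theta$ is a
diffeomorphism by Fact~\ref{fact:had}.

Fix $x\in\Omega\setminus K$. The Jacobian of $s_\theta+J_{s_\theta}d$ at $x$ is an
affine function of $\theta$. Adding $\frac12Q(\cdot-x,\cdot-x)$ to $p_\theta$, with
$Q$ symmetric and bilinear, adds $\chi(x)Q(d(x),\cdot)$ to this Jacobian. Since
$d(x)\ne0$, every matrix arises in this way. The determinant of the Jacobian is
therefore a nonzero polynomial in $\theta$. By Fubini's theorem, for almost every
$\theta$ it is nonzero at almost every $x\in\Omega$. Take such a $\theta$ with
$\|\theta\|\le1$.
\end{proof}

\section{Global Convergence of the Generalized Newton Method}\label{sec:conv}

Fix a diffeomorphism $s_0$ and $\ve\in(0,1)$. Put $y_i:=s_0(x_i^*)$ and
$R:=1+\max_i\|y_i\|$. Since $n\ge2$, there is a unit vector $e$ for which the
parallel lines $\Gamma_i:=y_i+\dR e$ are distinct. For $\delta>0$, and for a radius
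$r$ to be chosen next, we write
\begin{gather*}
\Gamma:=\textstyle\bigcup_i\Gamma_i,\qquad
\Gamma(\delta):=\{y:\dist(y,\Gamma)<\delta\},\\
T_i:=B(y_i,2r),\qquad D_i:=B[y_i,3r],\qquad
T:=\textstyle\bigcup_iT_i,\qquad D:=\bigcup_iD_i.
\end{gather*}

\subsection{Convergence or escape}

\begin{proposition}\label{prop:base}
Let $U$ be a neighbourhood of $Z$. There are $r>0$ and a diffeomorphism $\sigma_0$,
equal to $s_0$ near $Z$ and with $\sup\|\sigma_0-s_0\|\le\ve/2$, such that
$N_0:=N_{\sigma_0}$ and $S:=\sigma_0(K)$ have the following properties.
\begin{itemize}
\item[(i)] The balls $D_i$ are disjoint and lie in $B(0,R)\cap\sigma_0(U)$. They do
not meet $S$, and $\Gamma_i\cap D_j=\emptyset$ for $i\ne j$.
\item[(ii)] $N_0(T_i)\subset T_i$, and every orbit in $T_i$ converges to $y_i$.
\item[(iii)] On $D_i\setminus T_i$ we have
\begin{equation}\label{eq:radial}
N_0(y)=y_i-\mu(\rho)(y-y_i),\qquad\rho:=\|y-y_i\|,
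\end{equation}
where $\mu$ is smooth, and $\mu(\rho)\ge1$ and $\rho\mu'(\rho)\ge2m$ on $[2r,3r]$.
\item[(iv)] $\|N_0(y)\|>\|y\|+R$ for all $y\notin S\cup\inte(D)$.
\item[(v)] The Jacobian of $N_0$ is nonsingular almost everywhere outside $T$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: making the system affine on a shell.} Put
$A_i:=J_{s_0}(x_i^*)[J_f(x_i^*)]^{-1}$ and $f_i:=y_i+A_if$. Then $f_i$ and $s_0$
have the same value and Jacobian at $x_i^*$. Fix disjoint closed balls
$U_i\subset U\setminus K$, centred at $x_i^*$, on which $f_i$ is bi-Lipschitz. Let
$\chi:\dR\to[0,1]$ be smooth, supported in $(1/2,4)$ and equal to $1$ near $[1,3]$.
For small $r$, define
\[
s_1:=s_0+\chi(\|f_i-y_i\|/r)\,(f_i-s_0)\ \text{ on }U_i,\qquad
s_1:=s_0\ \text{ elsewhere.}
\]
Then $s_1-s_0=O(r^2)$ and $J_{s_1}-J_{s_0}=O(r)$, so $s_1$ is a diffeomorphism for
small $r$. It equals $s_0$ near $Z$, and
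\begin{equation}\label{eq:affine}
f(s_1^{-1}(y))=A_i^{-1}(y-y_i)\quad\text{near the shell }r\le\|y-y_i\|\le3r.
\end{equation}
On $U_i$, the map $\varphi_i:=s_1-f_i$ satisfies $\varphi_i=O(\|x-x_i^*\|^2)$ and
$J_{\varphi_i}=O(\|x-x_i^*\|)$, uniformly in $r$. Since $f_i+J_{f_i}d=y_i$, we get
$G_{s_1}-y_i=\varphi_i+J_{\varphi_i}d=O(\|x-x_i^*\|^2)$. Hence, for small $r$,
\begin{equation}\label{eq:half}
\|N_{s_1}(y)-y_i\|\le\tfrac12\|y-y_i\|\quad\text{on }B[y_i,r].
\end{equation}
Fix $r$ so small that, in addition, $\sup\|s_1-s_0\|+4r\le\ve/4$, and that the
balls $B[y_i,4r]$ are disjoint, lie in $s_1(U_i)$, and miss $\Gamma_j$ for $j\ne i$.

\emph{Step 2: a radial change.} For $x\notin Z$, put
\[
L(x):=\bigl(2\|s_0(x)\|+2+R\bigr)\frac{1+\|J_f(x)\|}{\|f(x)\|}.
\]
Since $\|d\|\le\|J_f^{-1}\|\|f\|$, the function $L\|d\|$ has a finite upper bound
$c$ on $\bigcup_iU_i\setminus Z$. Choose a smooth nondecreasing $\mu$ on
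$[0,\infty)$ such that
\[
\mu=0\text{ on }[0,r],\quad\mu(2r)=1,\quad
\rho\mu'(\rho)\ge2m\text{ on }[2r,3r],\quad3r\mu(3r)>2c.
\]
Define $\psi(\rho)=\rho$ on $[0,r]$, and continue it to $[r,3r]$ by
$\psi'/\psi=1/(\rho(1+\mu))$. On the latter interval, $r\le\psi(\rho)\le\rho$. So
$\psi$ extends smoothly to $[0,\infty)$ with $\psi'>0$, and with $\psi(\rho)=\rho$
for $\rho\ge4r$. Let $\Psi(y):=y_i+\psi(\rho)(y-y_i)/\rho$ on $B[y_i,4r]$, and let
$\Psi$ be the identity elsewhere. Put $s_2:=\Psi^{-1}\circ s_1$. Then
$\sup\|s_2-s_0\|\le\ve/4$.

By \eqref{eq:affine}, $f(s_2^{-1}(y))=A_i^{-1}\psi(\rho)(y-y_i)/\rho$ near the shell
$r\le\rho\le3r$. The Newton step of this map is
$-(\psi/\psi')(y-y_i)/\rho=-(1+\mu)(y-y_i)$. Thus $N_{s_2}$ satisfies
\eqref{eq:radial} on this whole shell, and it equals $N_{s_1}$ on $B[y_i,r]$. Since
$\mu$ is nondecreasing and less than $1$ on $[0,2r)$, this and \eqref{eq:half} give
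(i)--(iii) for $s_2$. On $s_2^{-1}(\partial D)$ we have
$\|J_{s_2}d\|=3r(1+\mu(3r))>2c$, and therefore $\kappa_{s_2}>2L$.

\emph{Step 3: stretching.} Let $\Omega:=\dR^n\setminus s_2^{-1}(D)$,
$C_0:=\emptyset$ and $C_j:=B[0,j]\cap\cl(\Omega)$. For $j=1,2,\dots$ in turn, apply
Proposition~\ref{prop:stretch} with the function $2L$, the compact set $C_j$, the
open set $\Omega\setminus C_{j-1}$ and the tolerance $2^{-j}\ve/8$. Its hypothesis
holds because the points of $C_j$ outside this open set lie in
$\partial\Omega\cup C_{j-1}$. Each bounded set is affected only finitely often. By
Fact~\ref{fact:had}, the limit $s_3$ is a diffeomorphism, and $\kappa_{s_3}>2L$ on
$\cl(\Omega)$.

Finally, apply Lemma~\ref{lem:generic} to $s_3$ in $\Omega$, with
$\eta=\min\{\ve/8,L\}$, and call the result $\sigma_0$. Properties (i)--(iii) are
unaffected, and $\kappa_{\sigma_0}>L$ on $\cl(\Omega)$. Since
$\|f\|\le\|J_f\|\|d\|$, on $\cl(\Omega)\setminus K$ we have
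\[
\|J_{\sigma_0}d\|>L\|d\|\ge2\|s_0\|+2+R\ge2\|\sigma_0\|+R.
\]
This gives (iv). Lemma~\ref{lem:generic} gives (v) outside $D$. On $D\setminus T$,
formula \eqref{eq:radial} gives
\begin{equation}\label{eq:det}
|\det J_{N_0}|=\mu^{n-1}(\mu+\rho\mu')\ge2m,
\end{equation}
which completes the proof.
\end{proof}

\begin{remark}\label{rem:null}
If $X$ is null and disjoint from $T$, then so is $N_0^{-1}(X)$. Indeed, it misses
$T$ by (ii). By (v), almost all of $\dR^n\setminus T$ is covered by countably many
open sets on which $N_0$ has a smooth inverse. The same argument applies to every
map $N_s$ that satisfies (ii) and (v).
\end{remark}

\begin{lemma}\label{lem:dich}
For almost every $y$, the $N_0$-orbit of $y$ avoids $S$ and either enters $T$ or
tends to infinity.
\end{lemma}

\begin{proof}
Almost every orbit avoids $S$, by Remark~\ref{rem:null}. If such an orbit has a
point outside $D$, it tends to infinity by (iv). Let $X_k$ be the set of $y$ whose
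iterates of orders $0,\dots,k$ all lie in $D\setminus T$. Since $\rho\mu(\rho)$ is
strictly increasing on $[2r,3r]$, the map $N_0$ is injective on each of the $m$
shells $D_i\setminus T_i$. By \eqref{eq:det}, $|X_{k+1}|\le m|X_k|/(2m)$. Hence
$\bigcap_kX_k$ is null.
\end{proof}

\subsection{Redirecting the escaping sequences}

We shall change $N_0$ so that it sends most points of a given open set directly
into $T$. By continuity, some other points then go neither outward nor into $T$,
and they could form new attracting cycles. We prevent this by sending all of them
close to $\Gamma$. The next lemma shows that they cannot come back from there.

\begin{lemma}\label{lem:avoid}
There is a closed null set ${\cal O}\supset S$ with the following property. For
every compact set $C$ disjoint from $D\cup{\cal O}$, there is $\delta>0$ such that no
$N_0$-orbit starting in $\Gamma(\delta)$ meets $C$.
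\end{lemma}

\begin{proof}
Let ${\cal R}$ be the closure of the graph of $N_0$, and put
${\cal R}(X):=\{y':(y,y')\in{\cal R}\text{ for some }y\in X\}$. Let
$\Theta(x,z):=\sigma_0(x)+J_{\sigma_0}(x)z$. The homeomorphism
$(x,z)\mapsto(\sigma_0(x),\Theta(x,z))$ of $\dR^{2n}$ maps the graph of $d$ onto
that of $N_0$. Therefore
\[
{\cal R}(X)\subset N_0(X\setminus S)\cup\Theta({\cal F}).
\]
Both maps on the right are locally Lipschitz. So, by $(A_3)$, ${\cal R}(X)$ is null
whenever $X$ is null. Next, (iv) and $S\cap D=\emptyset$ imply that
\begin{equation}\label{eq:rel}
\|y'\|\ge\|y\|+R\quad\text{if }(y,y')\in{\cal R}\text{ and }y\notin\inte(D).
\end{equation}
Thus bounded sequences of images have bounded sequences of preimages. It follows
that, if $X$ is closed and misses $\inte(D)$, then ${\cal R}(X)$ is closed and
misses $D$.

Put $X_0:=\Gamma\setminus\inte(D)$ and $X_{k+1}:={\cal R}(X_k)$. These sets are
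closed, and they are null because $n\ge2$. By \eqref{eq:rel}, $\|y\|\ge kR$ on
$X_k$. So ${\cal O}:=S\cup\bigcup_kX_k$ is closed and null.

Suppose that the assertion fails for $C$. Then, for some $i$, there are points
$z_j$ with $\dist(z_j,\Gamma_i)\to0$ whose orbits meet $C$. Let $z_j'$ be the first
point of the orbit of $z_j$ outside $D_i$. Any earlier points lie in
$D_i\setminus T_i$. By \eqref{eq:radial}, $z_j'-y_i=c_j(z_j-y_i)$ with
$|c_j|\le\frac32\mu(3r)$. Hence $\dist(z_j',\Gamma_i)\to0$, and $z_j'\notin D$ for
large $j$ by (i). By (iv), the orbit of $z_j'$ reaches $C$ in a bounded number of
steps, through points of bounded norm. Along a subsequence, this number is a
constant $k$ and all these points converge. The first limit lies in $X_0$, and
consecutive limits form pairs in ${\cal R}$. So the last limit lies in $X_k\cap C$,
a contradiction.
\end{proof}

The loops in the next proof are a version of those in the fundamental lemma of
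convex integration \cite{Gromov}.

\begin{lemma}\label{lem:trap}
Let $s$ be a diffeomorphism and $V$ a bounded open set such that
$\cl(V)\cap s(K)=\emptyset$ and $\|N_s(y)\|>\|y\|+R$ on $\cl(V)$. Let
$p:V\to\{y_1,\dots,y_m\}$ be locally constant, $\delta\in(0,r)$ and $\eta>0$. There
are a diffeomorphism $H$ and a compact set $E\subset V$ such that, with
$\tilde N:=N_{H\circ s}$, the following hold.
\begin{itemize}
\item[(a)] $\sup\|H(y)-y\|<\eta$, and $H$ agrees with the identity, with all
derivatives, outside $V$.
\item[(b)] For each $y\in V$, either $\|\tilde N(y)\|>\|y\|+R$ or
$\tilde N(y)\in\Gamma(\delta)$.
\item[(c)] $\tilde N(H(y))\in B(p(y),\delta)$ for $y\in E$. Moreover,
$|V\setminus E|<\eta$ and $|V\setminus H(E)|<\eta$.
\item[(d)] The Jacobian of $\tilde N$ is nonsingular almost everywhere in $V$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $a\in(0,1/5)$ with $5a|V|<\eta$. Property (b) says that the graph of
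$\tilde N$ over $V$ lies in the open set
\[
{\cal A}:=\{(y,z):\|z\|>\|y\|+R\ \text{ or }\ z\in\Gamma(\delta)\}.
\]
We first work near a fixed point $\bar y\in V$, and put $z_0:=N_s(\bar y)$.

\emph{Step 1: a path of admissible images.} Choose $z_-\in B(p(\bar y),\delta)$
off the line through $\bar y$ and $z_0$. There is a vector $\xi$ with
$\xi^T(z_0-\bar y)=\xi^T(z_--\bar y)=1$. Define $z_+$ by
\begin{equation}\label{eq:mean}
z_0=(1-a)z_-+az_+.
\end{equation}
Then $\xi^T(z_+-\bar y)=1$. Also $\|z_+\|\ge\|z_0\|$, because $\|z_-\|<R<\|z_0\|$.
Put
\[
\Pi:=\{z:\xi^T(z-\bar y)>0\},\quad X:=\{z:\|z\|>\|\bar y\|+R\},\quad
Y:=\Pi\cap(X\cup\Gamma(\delta)).
\]
The set $\Pi\cap X$ contains $z_0$ and $z_+$. It is connected: any two of its
points can be moved within it, along rays from $\bar y$, to a large hemisphere
centred at $\bar y$. One of the two half-lines from $z_-$ parallel to $e$ stays in
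$\Pi\cap\Gamma(\delta)$, and it reaches $X$. As $Y$ is open, there is a smooth path
$\alpha:[-1,1]\to Y$ with $\alpha(\pm1)=z_\pm$ and $\alpha(0)=z_0$.

\emph{Step 2: loops with mean $z_0$.} For $0<b<a/2$, let $\phi\ge0$ be smooth and
$1$-periodic, supported in $[-b,b]+\mathbb Z$, with integral $1$ over a period. For
$\theta\in[0,1]$, put
\[
\omega(\theta,\tau):=\int_{(1-a)\theta}^{\theta}\phi(\tau-\tau')\,d\tau'
-\int_0^{(1-a)\theta}\phi(\tau-\tau')\,d\tau'\in[-1,1].
\]
This function is smooth, and $\omega(0,\cdot)=0$. Outside a set of measure at most
$6b$ in $[0,1]$, the function $\omega(\theta,\cdot)$ equals the step function with
values $-1$, $1$ and $0$ on consecutive intervals of lengths $(1-a)\theta$,
$a\theta$ and $1-\theta$. By \eqref{eq:mean},
\[
\beta(\theta):=\int_0^1\alpha(\omega(\theta,\tau))\,d\tau-z_0=O(b)
\]
uniformly in $\theta$, and $\beta(0)=0$. The loops
$\gamma(\theta,\tau):=\alpha(\omega(\theta,\tau))-\beta(\theta)$ have mean $z_0$,
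and $\gamma(0,\cdot)=z_0$. On ${\cal I}:=[b,1-a-b]+\mathbb Z$, the loop
$\gamma(1,\cdot)$ has the constant value $\hat z:=z_--\beta(1)$. Fix $b$ so small
that the range of $\gamma$, a compact set, lies in $Y$, and that
\[
\hat z\in B(p(\bar y),\delta),\qquad\xi^T(\hat z-\bar y)>1-a.
\]

\emph{Step 3: a small ball.} Let $Q\subset V$ be a closed ball centred at $\bar y$,
and let $Q'$ be the concentric closed ball with $|Q'|=(1-a)|Q|$. Take a smooth
$\chi$ with values in $[0,1]$, supported in $\inte(Q)$ and equal to $1$ on $Q'$.
Apply Lemma~\ref{lem:osc} to the identity map, with
\[
t(y)=\xi^Ty,\qquad
P(y,\tau)=\int_0^\tau\bigl(\gamma(\chi(y),\tau')-z_0\bigr)\,d\tau'.
\]
This is allowed because $1+\xi^T\partial_\tau P=\xi^T(\gamma-\bar y)>0$. For the
resulting diffeomorphism $H$, and with $\gamma$ evaluated at $(\chi(y),\xi^Ty/h)$,
\begin{align*}
N_{H\circ s}(H(y))&=H(y)+J_H(y)(N_s(y)-y)\\
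&=N_s(y)+(\gamma-z_0)\,\xi^T(N_s(y)-y)+O(h).
\end{align*}
As $y\to\bar y$, we have $N_s(y)\to z_0$ and $\xi^T(N_s(y)-y)\to1$. So, if first $Q$
and then $h$ is small, $N_{H\circ s}(H(y))$ is as close to $\gamma$ as we wish,
uniformly on $Q$. Since $H(Q)=Q$, and since ${\cal A}$ contains the compact set
$\{\bar y\}\times\operatorname{range}\gamma$, property (b) holds on $Q$. In the same
way, the inclusion in (c) holds on the compact set
$E_Q:=\{y\in Q':\xi^Ty/h\in{\cal I}\}$.

As $h\to0$, we have $|E_Q|\to(1-a-2b)|Q'|$. On $E_Q$ we have
$\det J_H=\xi^T(\hat z-\bar y)+O(h)$. So, for small $h$, both $|E_Q|$ and $|H(E_Q)|$
are at least $(1-2a)(1-a)^2|Q|\ge(1-4a)|Q|$.

\emph{Step 4: covering $V$.} Step~3 works for all sufficiently small balls around
each point of $V$. By Vitali's covering theorem, finitely many disjoint such balls
have total measure at least $(1-a)|V|$. Modify the identity in each of them, and
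let $E$ be the union of the sets $E_Q$. Then (a)--(c) hold, since both measures in
(c) are at most $5a|V|$.

The graph of $\tilde N$ over $\cl(V)$ is now a compact subset of ${\cal A}$, and $d$
is bounded on $s^{-1}(\cl(V))$. So (b), (c) and the bound in (a) persist under
sufficiently ${\cal C}^1$-small changes of $H\circ s$ within $s^{-1}(V)$. This set
misses $Z$, because $N_s$ has no fixed point in $V$. Lemma~\ref{lem:generic}
therefore gives (d) as well.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{thm:main}
Assume $(A_0)$--$(A_3)$; for real analytic $f$, it suffices to assume $(A_0)$ and
$(A_1)$. Let $s_0$ be a diffeomorphism, $\ve\in(0,1)$, $\mathbb P$ an absolutely
continuous probability measure on $\dR^n$, and $\zeta:\dR^n\to Z$ a Borel map.
There is a diffeomorphism $s$ with the following properties.
\begin{itemize}
\item[(a)] The quadratic convergence region ${\cal Q}(s)$ of \eqref{GN} is open, and
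its complement in $\dR^n$ is null.
\item[(b)] $\sup\|s-s_0\|\le\ve$, and $s=s_0$ in a neighbourhood of $Z$.
\item[(c)] For all $x^0$ in a set of $\mathbb P$-probability at least $1-\ve$, the
iterates \eqref{GN} satisfy
\[
\|x^k-\zeta(x^0)\|\le\ve^{2^{k-1}}\quad\text{and}\quad x^{k+1}=g_{s_0}(x^k)
\qquad\text{for all }k\ge1.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The analytic case reduces to the general one by Lemma~\ref{lem:assump}. Take
$\sigma_0$ from Proposition~\ref{prop:base}, with $\mathbb P(U)<\ve/2$, and take
${\cal O}$ from Lemma~\ref{lem:avoid}.

\emph{Step 1: the inductive scheme.} For $j=1,2,\dots$ we choose a bounded open set
$V_j$, a number $\delta_j\in(0,r)$, a diffeomorphism $\sigma_j$ and a radius $R_j$,
in this order. Writing $N_j:=N_{\sigma_j}$, we require the following.
\begin{itemize}
\item[(1)] $\cl(V_j)$ misses $D\cup{\cal O}$. If $j\ge2$, it also misses
$B[0,R_{j-1}]$.
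\item[(2)] No $N_0$-orbit starting in $\Gamma(\delta_j)$ meets
$V_1\cup\dots\cup V_j$.
\item[(3)] $\sigma_j=H_j\circ\sigma_{j-1}$, where $H_j$ and $E_j$ come from
Lemma~\ref{lem:trap} for $\sigma_{j-1}$, $V_j$, $\delta_j$, some locally constant
map $p_j$, and some $\eta_j\le2^{-j-1}\ve$.
\item[(4)] $R_j\ge R+j$, the radii increase, and
$\cl(V_1\cup\dots\cup V_j)\subset B(0,R_j)$.
\end{itemize}
Given any $V_j$ as in (1), Lemma~\ref{lem:avoid} gives (2) for all small
$\delta_j$. The sets $V_j$ are disjoint, $\sigma_j(K)=S$, and $N_j$ agrees with
$N_0$, with all derivatives, outside $V_1\cup\dots\cup V_j$. In particular
$N_{j-1}=N_0$ on $\cl(V_j)$, so Lemma~\ref{lem:trap} is applicable in (3). By
part~(d) of that lemma, Remark~\ref{rem:null} applies to every $N_j$. The remaining
freedom will be used in Steps~3 and~4.

The maps $\sigma_j$ and $\sigma_{j-1}$ differ only on $\sigma_0^{-1}(V_j)$, and
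each bounded set meets only finitely many of these sets. By Fact~\ref{fact:had},
$s:=\lim_j\sigma_j$ is a diffeomorphism. It satisfies (b), and $N_s=N_{j+1}=N_j$ on
$B[0,R_j]\setminus S$.

\emph{Step 2: almost every $N_j$-orbit avoids $S$ and either enters $T$ or tends
to infinity.} We first claim that no $N_j$-orbit visits $V_1\cup\dots\cup V_j$
infinitely often. Otherwise, let $i$ be the largest index such that $V_i$ is
visited infinitely often. Discarding an initial segment, we may assume that the
orbit starts in $V_i$ and never visits $V_{i+1},\dots,V_j$.

Call a step \emph{outward} if it increases the norm by more than $R$. Since $V_i$
is bounded, some step is not outward. Let $y$ be the starting point of the first
such step. Either $y$ is the initial point, or its norm exceeds that of the
initial point by more than $R$. In both cases
$y\notin D\cup V_1\cup\dots\cup V_{i-1}$, by (1) and (4).
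Proposition~\ref{prop:base}(iv) now forces $y\in V_i$, and
Lemma~\ref{lem:trap}(b) gives $N_j(y)\in\Gamma(\delta_i)$. From $N_j(y)$ on, the
orbit is an $N_0$-orbit until it next meets $V_1\cup\dots\cup V_i$. By (2), it
never does. This contradiction proves the claim.

So every $N_j$-orbit that avoids $S$ has a tail that is an $N_0$-orbit. Let $X$ be
the exceptional set of Lemma~\ref{lem:dich}. It is null, contains $S$ and misses
$T$. An $N_j$-orbit that neither enters $T$ nor tends to infinity must meet $X$,
and $\bigcup_kN_j^{-k}(X)$ is null by Remark~\ref{rem:null}.

\emph{Step 3: the choices for $j=1$, and the proof of (c).} By
Remark~\ref{rem:local}, there are $c\ge1$ and $\rho_0\in(0,\ve/c]$ such that, on
each ball $B_i:=B(x_i^*,\rho_0)$,
\[
\sigma_0=s_0,\qquad\sigma_0(B_i)\subset T_i,\qquad
\|g_{s_0}(x)-x_i^*\|\le c\|x-x_i^*\|^2.
\]
Then $g_{s_0}(B_i)\subset B_i$, and $s=s_0$ on $B_i$, so $g_s=g_{s_0}$ on $B_i$. If
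$x^1\in B_i$, induction gives $c\|x^k-x_i^*\|\le\ve^{2^{k-1}}$ for all $k\ge1$.

Let $\nu_0$ be the image of $\mathbb P$ under $\sigma_0$. It is absolutely
continuous, and $\nu_0(D\cup{\cal O})<\ve/2$. Choose compact sets
\[
C_i\subset\sigma_0\bigl(\zeta^{-1}(x_i^*)\bigr)\setminus(D\cup{\cal O})
\quad\text{with}\quad\nu_0\bigl(\textstyle\bigcup_iC_i\bigr)>1-\ve/2.
\]
Let $V_1$ be a union of disjoint bounded open neighbourhoods of the $C_i$ whose
closures miss $D\cup{\cal O}$, and let $p_1=y_i$ on the $i$th one. Take $\delta_1$
so small that also $B(y_i,\delta_1)\subset s_0(B_i)$ for all $i$. Take $\eta_1$ so
small that $|V_1\setminus E_1|<\eta_1$ implies $\nu_0(V_1\setminus E_1)<\ve/2$. If
$\sigma_0(x^0)\in C_i\cap E_1$, then $\zeta(x^0)=x_i^*$, and
Lemma~\ref{lem:trap}(c) gives
\[
s(x^1)=N_1\bigl(H_1(\sigma_0(x^0))\bigr)\in B(y_i,\delta_1).
\]
Hence $x^1\in B_i$. This proves (c).

\emph{Step 4: the later choices, and the proof of (a).} Let $\nu$ be the standard
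Gaussian measure. Let ${\cal B}_j$ be the set of points whose $N_j$-orbit enters
$T$, and ${\cal D}_j$ the set of points whose $N_j$-orbit tends to infinity. By
Step~2, $\nu({\cal B}_j)+\nu({\cal D}_j)=1$. Every step of $N_j$ from outside
$B[0,R_j]$ is outward, so an $N_j$-orbit that enters $T$ lies entirely in
$B[0,R_j]$. It is therefore also an orbit of $N_{j+1}$ and of $N_s$.

For $y\in{\cal D}_j$, let $\pi_j(y)$ be the first point of its $N_j$-orbit outside
$B[0,R_j]$. Let $\nu_j$ be the image under $\pi_j$ of the restriction of $\nu$ to
${\cal D}_j$. By Remark~\ref{rem:null}, $\nu_j$ is absolutely continuous. It is
thus carried by the open set $\dR^n\setminus(B[0,R_j]\cup{\cal O})$. Choose
$V_{j+1}$ with compact closure in this set and with
$\nu_j(\dR^n\setminus V_{j+1})<1/(2j)$, and put $p_{j+1}=y_1$. By absolute
continuity and Lemma~\ref{lem:trap}(c), we can take $\eta_{j+1}$ so small that
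\[
\nu_j\bigl(\dR^n\setminus H_{j+1}(E_{j+1})\bigr)<1/j.
\]
If $\pi_j(y)\in H_{j+1}(E_{j+1})$, then the $N_{j+1}$-orbit of $y$ follows its
$N_j$-orbit up to $\pi_j(y)$, and enters $T$ at the next step. Hence
\[
\nu({\cal B}_{j+1})\ge\nu({\cal B}_j)+\nu({\cal D}_j)-1/j=1-1/j.
\]
The open set $\bigcup_kN_s^{-k}(T)$ contains every ${\cal B}_j$, so its complement
is null. By Proposition~\ref{prop:base}(ii) and Remark~\ref{rem:local}, its
preimage under $s$ is ${\cal Q}(s)$. This proves (a).
\end{proof}

Some generalizing functions used in \cite{BCK}, such as the componentwise cube and
exponential, are not diffeomorphisms of $\dR^n$. Their local behaviour can be
retained too.

\begin{corollary}\label{cor:germ}
Assume $(A_0)$--$(A_3)$. For each $i$, let $s^{(i)}$ be smooth near $x_i^*$, with
nonsingular Jacobian at $x_i^*$. There is a diffeomorphism $s$ such that
${\cal Q}(s)$ is open with null complement, and $g_s=g_{s^{(i)}}$ near each $x_i^*$.

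In particular, $s$ can be chosen so that \eqref{GN} reaches a solution exactly, in
finitely many steps, from almost every initial guess. Given $\mathbb P$ and $\ve$
as in Theorem~\ref{thm:main}, it can also be arranged that two steps suffice with
probability at least $1-\ve$.
\end{corollary}

\begin{proof}
The iteration \eqref{GN} is unchanged when $s$ is replaced by $As+b$ with $A$
invertible. So we may assume that $s^{(i)}(x)=x+O(\|x-x_i^*\|^2)$. Let $\chi$ be
smooth, with compact support, and equal to $1$ near $0$. For small $h$, the map
\[
s_0(x):=x+\textstyle\sum_i\chi\bigl((x-x_i^*)/h\bigr)\bigl(s^{(i)}(x)-x\bigr)
\]
has Jacobian $I+O(h)$, and so it is a diffeomorphism. Apply
Theorem~\ref{thm:main} to $s_0$. For the second part take $s^{(i)}=f$. Then
$g_{s_0}=x_i^*$ on a ball around $x_i^*$, and we use part (c) with $\ve$ reduced
below the radii of these balls.
\end{proof}

\section{Examples and Sharpness}\label{sec:ex}

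\subsection{Quartic and exponential equations}

The first two test systems of \cite{BCK} are given by
\[
f(x)=\begin{bmatrix}x_2x_1^3-1\\x_1x_2^3-1\end{bmatrix}
\qquad\text{and}\qquad
f(x)=\begin{bmatrix}e^{x_1}+e^{x_2}-3\\e^{2x_1}+e^{2x_2}-6\end{bmatrix}.
\]
The first has the zeros $\pm(1,1)$, and $\Delta=8x_1^3x_2^3$. The second has two
zeros, both off the diagonal, and $\Delta=2e^{x_1+x_2}(e^{x_2}-e^{x_1})$. So
Theorem~\ref{thm:main} applies to both. A run is counted as successful in
\cite{BCK} if it converges with tolerance $10^{-8}$ in fewer than $14$ iterations.
The best success rates reported there are $36.2\%$ for the first system on
$[-100,100]^2$, and $53.3\%$ for the second on $[-10,10]^2$. Part (c) of the
theorem shows that, in exact arithmetic, the supremum of the success rate over all
$s$ is $100\%$ on every search box.

\subsection{One variable}

The assumption $n\ge2$ cannot be dropped. The analytic function $f(x)=xe^{-x^2}$
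has a single zero, which is simple, and $d(x)=x/(2x^2-1)>0$ for $x>1$. Every
diffeomorphism $s$ of $\dR$ is monotone, so $g_s(x)-x$ has the sign of $d(x)$. Hence
${\cal Q}(s)$ misses $(1,\infty)$ for every $s$.

\subsection{Several solutions and singular solutions}

If $m\ge2$, the sets of points attracted to the different solutions are open,
disjoint and nonempty for every $s$. They cannot cover the connected set $\dR^n$.
So ``almost every'' cannot be replaced by ``every''.

The solutions must also be assumed nonsingular. For $f(z)=z^2(z-1)$ on
$\mathbb C=\dR^2$, we have $d(z)=-z/2+O(|z|^2)$. Hence $g_s(z)=z/2+O(|z|^2)$ for
every diffeomorphism $s$, and convergence from a punctured disc around $0$ is only
linear.

\subsection{Cubic equations}

No single generalizing function serves all systems, even those of degree three.

\begin{proposition}\label{prop:nouniv}
For every diffeomorphism $s$, there is a cubic polynomial system with exactly one
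solution, which is nonsingular, such that ${\cal Q}(s)$ omits a nonempty open set.
\end{proposition}

\begin{proof}
The map $q(x):=(x_1^3-2x_1+2,\,x_2,\dots,x_n)$ has exactly one zero, and this zero
is nonsingular. Its classical Newton map exchanges $0$ and $(1,0,\dots,0)$, and has
zero Jacobian at $0$. For small $\rho$, it therefore maps each of the balls
$B[0,\rho]$ and $B[(1,0,\dots,0),\rho^{3/2}]$ into the interior of the other. These
balls contain no zero of $q$ or of $\det J_q$.

Let $f(x):=q(x/h)$. In the variable $z=x/h$, the iteration \eqref{GN} becomes the
generalized Newton method for $q$ with the generalizing function
\[
s^h(z):=[J_s(0)]^{-1}\bigl(s(hz)-s(0)\bigr)/h.
\]
As $h\to0$, the maps $s^h$ and $(s^h)^{-1}$ tend to the identity, and $J_{s^h}$
tends to $I$, uniformly on compact sets. So, for small $h$, each ball is still
mapped into the other.
\end{proof}

For $f=q$ and $s_0$ the identity, the same two balls show that the uniform
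approximation in Theorem~\ref{thm:main}(b) cannot be strengthened to
${\cal C}^1$ approximation.

\section{Conclusion and Discussion}

We have shown that, in two or more variables, the quadratic convergence region of
the generalized Newton method can be enlarged from a neighbourhood of the solutions
to an open set of full measure. For analytic systems with finitely many solutions,
all nonsingular, the existence of a solution is thus the only condition needed.
The iteration keeps its full step and uses one fixed change of variables. Its
behaviour near the solutions can be prescribed independently, and so can the
limit reached from each initial guess outside a set of small probability.

The functions $s$ constructed here oscillate rapidly and depend on the solutions.
We have no bounds on their derivatives or on the cost of evaluating them, and we
make no claim about their numerical performance. Proposition~\ref{prop:nouniv}
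shows that some dependence on $f$ is unavoidable. It remains open for which
classes of systems a suitable $s$ can be computed cheaply from the coefficients.
We also do not know whether the theorem extends to infinitely many nonsingular
solutions, or whether $(A_2)$ and $(A_3)$ can be replaced by the necessary
condition that $K$ be null.

\end{document}
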